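# Tight Guarantees for Learning Under Triage, With and Without the Expert

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under algorithmic triage, a predictive model may hand a fraction $b$ of the instances to human experts. A standard way to train such a model alternates between triaging the data and refitting on what remains. For losses with condition number $\kappa$, we determine the worst-case approximation ratio of this algorithm exactly. With $\gamma=\kappa b/(1-2b)$, it equals $\big(\frac{1+\gamma}{1-\gamma}\big)^2$ if $b<1/(\kappa+2)$, and it is infinite otherwise. Softer forms of triage can move this breakdown level to $1/(1+\sqrt\kappa)$ and no further. We then show that one can do better with no information about the experts. For every $b<1/2$, a convex program yields a single model that is within a factor $1+\gamma$ of optimal, simultaneously for every expert and every feasible triage policy. No model chosen without the expert can guarantee a smaller factor. For $b\le1/4$, a first-order method that knows the expert and makes $Q$ passes over the data still has ratio $\Omega(\gamma/\log Q)$.

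## 1 Introduction

A growing literature studies predictive models that share their workload with human experts (Raghu et al., 2019; De et al., 2020; Mozannar and Sontag, 2020). A model that predicts only some instances need not fit the others. It is therefore natural to train the model together with the triage policy that assigns the instances.

Okati, De and Gomez-Rodriguez (2021) gave a general method for doing so under a limit $b$ on the fraction of deferred instances. They showed that the best policy for a fixed model thresholds the difference between the model's loss and the expert's. Their algorithm, Differentiable Triage, starts from full automation and alternates between applying this policy and refitting the model. For $H$-Lipschitz losses with curvature between $\Lambda_{\min}$ and $\Lambda_{\max}$, they bound its limiting excess loss by
$$\frac{4H^2\Lambda_{\max}}{\Lambda_{\min}^2(1-b)^2},$$
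and they ask for a convergence rate.

This bound does not tell us how good the algorithm is. Its hypotheses place every parameter vector within distance $2H/(\Lambda_{\min}(1-b))$ of the optimum, so an untrained model satisfies it too. It also does not vanish when model and expert together can attain zero loss. We ask what the best guarantee for the algorithm is, how far its variants can improve on it, and what knowledge of the expert is worth.

**Our contributions.** We keep the curvature assumption, drop the Lipschitz assumption, and compare the achieved loss with the optimal loss multiplicatively. Let $\kappa=\Lambda_{\max}/\Lambda_{\min}$ and $\gamma=\kappa b/(1-2b)$.

I. If $b<1/(\kappa+2)$, the worst-case ratio of Differentiable Triage is exactly $\big(\frac{1+\gamma}{1-\gamma}\big)^2$, and this guarantee is approached at a linear rate. Otherwise the ratio is infinite, even for least squares with one parameter.

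II. Among all methods that give less weight to instances with larger loss, the best breakdown level is exactly $1/(1+\sqrt\kappa)$.

III. For every $b<1/2$, one efficiently computable model has ratio $1+\gamma$ for all experts at once. This constant is optimal.

IV. For $b\le 1/4$, knowing the expert lets a first-order method improve on $1+\gamma$ by at most a factor logarithmic in its number of passes over the data.

For example, let $\kappa=4$. At $b=0.1$, alternating training can lose a factor arbitrarily close to $9$, while our model loses at most $1.5$. At $b=1/6$, the two factors are $\infty$ and $2$.

**Further related work.** De et al. (2020) prove that ridge regression under triage is NP-hard. They approximate a logarithmic transform of its objective under conditions on the expert's error. Mozannar et al. (2023) prove hardness for halfspaces. Charusaie et al. (2022) show that training a classifier before seeing the expert can be costly for classes of limited capacity. Result III gives the exact worst-case cost for well-conditioned losses.

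With a perfect expert, our problem is trimmed loss minimization, and the alternation is the concentration step of Rousseeuw and Van Driessen (2006). Bhatia et al. (2015) and Shen and Sanghavi (2019) give sufficient conditions for it to recover a planted model. We assume no planted model, and we improve the constant in the condition of Bhatia et al. Optimizing a condition-number threshold over a family of update rules follows Liu and Barber (2020), who did so for sparse optimization.

Our convex program combines perspective relaxations, used for clipped losses by Barratt et al. (2020), with the products of constraints of Sherali and Adams (1990). Rounding to the mean of a relaxed solution is familiar from sum-of-squares robust regression (Klivans et al., 2018). The closest work to result III is on robust aggregation, which corresponds to $\kappa=1$. There, Allouah et al. (2023) prove the lower bound $b/(1-2b)$ on the robustness coefficient, and match it up to a constant factor when $b$ is bounded away from $1/2$. Theorem 6 attains their lower bound exactly, in every dimension.

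## 2 Multiplicative Guarantees under Triage

Let $P$ be a distribution on a set $\mathcal X$ of $n$ instances, such as a training set, and write $\mathbb E$ for expectation over $x\sim P$. For a nonnegative loss $\ell$, a model $m_\theta$ with $\theta\in\mathbb R^d$, and expert predictions $h$, define
$$f_x(\theta)=\mathbb E_{y|x}[\ell(m_\theta(x),y)],\qquad c_x=\mathbb E_{y,h|x}[\ell(h,y)].$$
We identify an expert with the vector $c\ge0$ and call the expert *perfect* if $c=0$.

We assume that each $f_x$ is $\Lambda_{\min}$-strongly convex and has a $\Lambda_{\max}$-Lipschitz gradient. After rescaling $\theta$, we have $\Lambda_{\min}=2$ and $\Lambda_{\max}=2\kappa$. A *scalar least squares* problem is one with $d=1$ and $f_x(\theta)=(a_x\theta-y_x)^2$, where $1\le a_x^2\le\kappa$.

A triage policy $\pi\in[0,1]^{\mathcal X}$ gives the probability of deferring each instance. It is *feasible* if $\mathbb E[\pi_x]\le b$. Let
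$$L(\pi,\theta)=\mathbb E[(1-\pi_x)f_x(\theta)+\pi_xc_x],\qquad F(\theta)=\min_{\pi\text{ feasible}}L(\pi,\theta),\qquad \mathrm{OPT}=\min_\theta F(\theta).$$
If $P$ is uniform and $bn$ is an integer, a deterministic policy attains $F(\theta)$. A method has *ratio* $\rho$ if its output satisfies $F(\theta)\le\rho\,\mathrm{OPT}$ on every problem. For iterative methods we take the limit superior of $F(\theta_t)$. Unless stated otherwise, $0<b<1/2$ and
$$\gamma=\frac{\kappa b}{1-2b}.$$

For nonnegative weights $w$, let $R_w(\theta)=\mathbb E[w_xf_x(\theta)]$. When $\mathbb E[w_x]>0$, we write $\theta_w$ for its minimizer and $R_w^*$ for its minimum. Feasible policies correspond, through $w=1-\pi$, to the set
$$\mathcal W=\{w\in[0,1]^{\mathcal X}:\mathbb E[w_x]\ge1-b\}.$$

The full automation model $\theta_{\mathbf 1}$ has infinite ratio at every $b>0$. To see this, take a perfect expert and the losses $\theta^2$ and $(\theta-1)^2$, with probabilities $1-b$ and $b$. Then $\theta_{\mathbf 1}=b$ and $F(b)>0=\mathrm{OPT}$.

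## 3 On the Limits of Alternating Between Triage and Training

We analyze Differentiable Triage with exact refitting, as in the global convergence theorem of Okati et al. It starts at $\theta_0=\theta_{\mathbf 1}$. At step $t$, it takes a policy $\pi_t$ that attains $F(\theta_t)$ and sets $\theta_{t+1}=\theta_{1-\pi_t}$.

Our analysis rests on a bound for a model that is trained under one policy and evaluated under another. The proofs of all statements are in Appendix A.

**Lemma 1.** *Let $w,w'$ be nonnegative weights and let $a=\min(w,w')$. Suppose that $R_a$ is $2\mu$-strongly convex and that $R_{w-a}$ and $R_{w'-a}$ have $2K$-Lipschitz gradients, where $\mu,K>0$. Then*
$$R_{w'}(\theta_w)\le R_{w'}^*+\frac K\mu\Big(\sqrt{R_w^*}+\sqrt{R_{w'}^*}\Big)^2 .$$
*For $w,w'\in\mathcal W$, one can take $K/\mu=\gamma$.*

For $\kappa=1$, this is essentially the sharp inequality between means, variances and total variation distance of Nishiyama (2022). Applying the lemma to the current policy and an optimal one gives a contraction.

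**Theorem 2.** *Let $b<1/(\kappa+2)$, that is, $\gamma<1$. From any starting point, Differentiable Triage satisfies*
$$\sqrt{F(\theta_t)}\le\frac{1+\gamma}{1-\gamma}\sqrt{\mathrm{OPT}}+\gamma^{t/2}\sqrt{F(\theta_0)}\qquad\text{for all }t\ge 0.$$

The proof uses curvature only through Lemma 1, so it also covers convex losses that are strongly convex only in aggregate. Let $\lambda_\alpha$ and $\Lambda_\alpha$ be the worst strong convexity and smoothness constants of $R_w$ over $w\in[0,1]^{\mathcal X}$ with mean $\alpha$. Then the bound holds with $\gamma=\Lambda_b/\lambda_{1-2b}$ whenever this is below $1$. Since $\lambda_{1-2b}\ge\lambda_{1-b}-\Lambda_b$, it suffices that $2\Lambda_b<\lambda_{1-b}$. For least squares, Bhatia et al. (2015) require $(1+\sqrt2)\Lambda_b<\lambda_{1-b}$.

Neither the ratio nor the range of $b$ in Theorem 2 can be improved, and starting from full automation does not help.

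**Theorem 3.** *Let $\kappa\ge1$ and $0<b<1$. In each case below, there is a scalar least squares problem with a perfect expert in which $\theta_0=\theta_{\mathbf 1}$ is a strict local minimizer of $F$ and $\theta_t=\theta_0$ for all $t$.*

1. *If $b<1/(\kappa+2)$ and $\rho<\big(\frac{1+\gamma}{1-\gamma}\big)^2$, one can have $F(\theta_0)>\rho\,\mathrm{OPT}$.*
2. *If $b=1/(\kappa+2)$, one can have $F(\theta_0)>\rho\,\mathrm{OPT}$ for any prescribed $\rho$.*
3. *If $b>1/(\kappa+2)$, one can have $F(\theta_0)>0=\mathrm{OPT}$.*

One could try to repair the algorithm by softening its threshold, or by varying the triage level during training. To cover such variants, call a method *monotone* if it starts at $\theta_{\mathbf 1}$ and sets $\theta_{t+1}=\theta_{w_t}$, where the weights $w_t\ge0$ are not all zero and satisfy
$$w_{t,x}\ge w_{t,x'}\quad\text{whenever}\quad c_x=c_{x'}\ \text{ and }\ f_x(\theta_t)\le f_{x'}(\theta_t).$$
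Subject to this condition, the weights may depend on the entire problem. Differentiable Triage is monotone if it splits ties evenly.

**Theorem 4.** *Let $b_0=1/(1+\sqrt\kappa)$.*

1. *If $b_0\le b<1/2$, there is a scalar least squares problem with $\mathrm{OPT}=0$ on which every iterate of every monotone method has $F(\theta_t)\ge1-2b$.*
2. *If $b<b_0$, then for every $\varepsilon>0$ the monotone method with $w_{t,x}=(f_x(\theta_t)+\varepsilon)^{-1/2}$ satisfies*
$$\limsup_{t\to\infty}F(\theta_t)\le\Big(1+\sqrt{\kappa/(b_0-b)}\Big)^2(\mathrm{OPT}+\varepsilon).$$

The second part adapts the iteration of Weiszfeld (1937) and a robustness argument for the geometric median (Minsker, 2015). Its weights never use the expert's losses. This leads us to ask for the best model that can be trained without them.

## 4 How To Learn One Model for Every Expert

We look for a single $\theta$ that nearly minimizes $R_w$ for every $w\in\mathcal W$. Testing a candidate means searching over pairs of a policy and a competing model, which is a nonconvex problem. We relax that search.

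Let $G=1+\max_xf_x(0)$. By strong convexity, every $\theta_w$ lies in the ball $\mathcal B=\{\theta:\|\theta\|^2\le G\}$. Define the convex cone
$$\mathcal K=\{(w,u,s)\in\mathbb R\times\mathbb R^d\times\mathbb R:\ \|u\|^2\le ws,\ \ 0\le s\le Gw\}.$$
For a family $\xi$ of triples $\xi_x=(w_x,u_x,s_x)$, write $\bar\xi=(\bar w,\bar\theta,\bar s)=\mathbb E[\xi_x]/(1-b)$. Let
$$\Xi=\{\xi:\ \bar w=1,\ \text{ and }\ \xi_x\in\mathcal K,\ \ \bar\xi-\xi_x\in\mathcal K\ \text{ for all }x\}.$$
The functions $g_x(\theta)=f_x(\theta)-\|\theta\|^2$ are convex. We define the relaxed loss
$$V(\xi)=\mathbb E\big[w_x\,g_x(u_x/w_x)+s_x\big],$$
where a term with $w_x=0$ is zero. The set $\Xi$ is compact and convex, and $V$ is continuous and convex on it.

This is a relaxation in the following sense. If $w\in\mathcal W$ has mean $1-b$ and $\theta\in\mathcal B$, then
$$\xi_x=w_x\,(1,\theta,\|\theta\|^2)\quad\text{satisfies}\quad \xi\in\Xi\ \text{ and }\ V(\xi)=R_w(\theta).\tag{1}$$
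Conversely, every relaxed solution can be rounded to one model.

**Lemma 5.** *Every $\xi\in\Xi$ satisfies $\bar\theta\in\mathcal B$ and $R_w(\bar\theta)\le(1+\gamma)V(\xi)$.*

We train the model by minimizing over $\mathcal B$ the convex function
$$\Psi(\theta)=\max_{\xi\in\Xi}\big\{R_w(\theta)-(1+\gamma)V(\xi)\big\}.\tag{2}$$
The inner problem is a concave maximization, and the expert does not appear in it. Lemma 5 provides a good model for each $\xi$ separately. The minimax theorem then provides one model for all of them, which is our main result.

**Theorem 6.** *Let $0<b<1/2$, and let $\hat\theta$ minimize $\Psi$ over $\mathcal B$. For every expert and every feasible policy $\pi$,*
$$L(\pi,\hat\theta)\le(1+\gamma)\min_\theta L(\pi,\theta).\tag{3}$$
*In particular, $F(\hat\theta)\le(1+\gamma)\,\mathrm{OPT}$ for every expert and at every triage level up to $b$.*

*Given the curvature bounds and access to values and gradients of the $f_x$, a model satisfying (3) up to an additive error $\varepsilon\in(0,1)$ can be computed with a number of evaluations and arithmetic operations polynomial in $n$, $d$ and $\log\frac{\kappa G}{b(1-2b)\varepsilon}$.*

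Since (3) holds policy by policy, it remains valid when policies are restricted to a parameterized class or must meet further constraints. The constant is the best possible.

**Proposition 7.** *For every $\kappa\ge1$ and $0<b<1/2$, there are scalar least squares losses and two experts with the following property. For any distribution over models, one of the two experts has $\mathbb E_\theta[F(\theta)]\ge(1+\gamma)\,\mathrm{OPT}>0$.*

A method that knows the expert is not subject to Proposition 7. It can generate many candidates and keep the best, as sampling schemes for clustering do (Inaba et al., 1994). For large $\gamma$, however, it gains little unless it works exponentially hard. Let a *pass* return $f_x(\theta)$ and $\nabla f_x(\theta)$ for all $x$, at one chosen $\theta$. The next proposition uses a hidden-direction argument in the style of Nemirovski and Yudin (1983).

**Proposition 8.** *Let $\kappa\ge2$ and $b\le1/4$. Consider a randomized method that knows $P$ and the expert, and accesses the model losses through at most $Q$ passes. Let $d=\lceil32\ln(2Q+2)\rceil$. There is a problem with $d$ parameters, $2d+1$ instances and a perfect expert on which, with probability at least $1/2$, its output satisfies*
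$$F(\theta)\ge\frac{\gamma}{48\,d}\,\mathrm{OPT}>0.$$

Finally, the restriction $b<1/2$ in Theorem 6 is necessary. At higher triage levels one needs a list of models, as in list-decodable learning (Charikar et al., 2017).

**Proposition 9.** *Let $1/2\le b<1$ and $k=\lfloor1/(1-b)\rfloor$. There is a constant $C(b,\kappa)$ such that, for any $P$ and any model losses, some $k$ models satisfy $\min_jF(\theta_j)\le C(b,\kappa)\,\mathrm{OPT}$ for every expert. No such constant exists for $k-1$ models.*

## 5 Conclusions

For well-conditioned losses, we have found three sharp triage levels. Differentiable Triage breaks down at $1/(\kappa+2)$, monotone reweighting at $1/(1+\sqrt\kappa)$, and training one model without the expert at $1/2$. For the first and the last, we have also found the exact approximation ratio. A model must anticipate triage to have any finite ratio, but it does not need to know the expert to obtain a better guarantee than alternating training.

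These are worst-case statements about optimization with known per-instance losses. They do not address generalization, and alternating training may do much better on typical data. It would be useful to find a fast stochastic solver for (2), to extend Theorem 6 to losses that are strongly convex only in aggregate, and to determine the best constant in Proposition 9.

## A Proofs

We use two standard facts. If $g$ is differentiable and $2\mu$-strongly convex, with minimizer $z$, then
$$\mu\|\theta-z\|^2\le g(\theta)-g(z)\le\frac{\|\nabla g(\theta)\|^2}{4\mu}.\tag{4}$$
If $g\ge0$ has a $2K$-Lipschitz gradient, then
$$\|\nabla g(\theta)\|^2\le4K\big(g(\theta)-\inf g\big)\le4Kg(\theta),\qquad\sqrt{g(\theta')}\le\sqrt{g(\theta)}+\sqrt K\,\|\theta'-\theta\|.\tag{5}$$
Both parts of (5) follow from $g(\theta')\le g(\theta)+\langle\nabla g(\theta),\theta'-\theta\rangle+K\|\theta'-\theta\|^2$. For the first, take $\theta'=\theta-\nabla g(\theta)/(2K)$. For the second, bound the inner product using the first.

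Throughout, $(\pi^*,\theta^*)$ attains $\mathrm{OPT}$ and $w^*=1-\pi^*$.

**Proof of Lemma 1.** Let $\eta=K/\mu$, $A=R_a$, $B=R_{w-a}$ and $C=R_{w'-a}$. These functions are nonnegative, with $R_w=A+B$ and $R_{w'}=A+C$. Write $\theta=\theta_w$, $\theta'=\theta_{w'}$ and $z=\theta_a$. Define $s,e,q,r\ge0$ by
$$s^2=A(\theta)-A(z),\qquad e^2=A(\theta')-A(z),\qquad q^2=C(\theta'),\qquad r^2=e^2+q^2.$$
Then $R_{w'}^*=A(z)+r^2$.

Since $\nabla A(\theta)=-\nabla B(\theta)$, inequalities (4) and (5) give $s^2\le\eta B(\theta)$. We also have $s^2+B(\theta)\le R_w^*$. Hence
$$(1+\eta)s^2\le\eta R_w^*.\tag{6}$$
By (4), $\|\theta-\theta'\|\le(s+e)/\sqrt\mu$. Using (5) and then Cauchy–Schwarz,
$$\sqrt{C(\theta)}\le q+\sqrt\eta\,e+\sqrt\eta\,s\le\sqrt{1+\eta}\;r+\sqrt\eta\,s.$$
Therefore
$$R_{w'}(\theta)\le A(z)+s^2+\big(\sqrt{1+\eta}\;r+\sqrt\eta\,s\big)^2=R_{w'}^*+\big(\sqrt\eta\,r+\sqrt{1+\eta}\;s\big)^2.$$
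The claim follows from (6) and $r^2\le R^*_{w'}$.

If $w,w'\in\mathcal W$, then $a\ge w+w'-1$, $w-a\le1-w'$ and $w'-a\le1-w$. So we may take $\mu=1-2b$ and $K=\kappa b$. ∎

**Proof of Theorem 2.** Put $o=\sqrt{\mathrm{OPT}}$, $y_t=\sqrt{F(\theta_t)}$ and $w_t=1-\pi_t$. Expert losses are nonnegative, so $R^*_{w_t}\le y_t^2$ and $R^*_{w^*}\le o^2$. Apply Lemma 1 to $w_t$ and $w^*$, and add $\mathbb E[\pi^*_xc_x]$ to both sides. This gives
$$y_{t+1}^2\le L(\pi^*,\theta_{t+1})\le o^2+\gamma(y_t+o)^2.$$
On $[0,\infty)$, the map $y\mapsto\sqrt{o^2+\gamma(y+o)^2}$ is increasing and $\sqrt\gamma$-Lipschitz. It fixes $y^*=\frac{1+\gamma}{1-\gamma}\,o$. Hence $(y_{t+1}-y^*)_+\le\sqrt\gamma\,(y_t-y^*)_+$, and induction completes the proof. ∎

**Proof of Theorem 3.** Choose $0<\beta<\min(b,1/2)$ and $\delta>0$, and set
$$\eta=\frac{\kappa\beta}{1-2\beta},\qquad p=\frac{b-\beta}{1-\beta},\qquad z=\eta+\frac{(1-p)\beta\kappa(1+\delta)}{p}.$$
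Our choices will always satisfy either $\eta\le1$ or $\eta=1+\delta$. For a large number $M$, take a perfect expert and the following five instances.

| Instance | Probability | Model loss |
|---|---|---|
| $A$ | $(1-p)(1-2\beta)$ | $\theta^2$ |
| $B$ | $(1-p)\beta$ | $\kappa(\theta-\eta-1)^2$ |
| $C$ | $(1-p)\beta$ | $\kappa(\theta-\eta+1+\delta)^2$ |
| $D_+,\ D_-$ | $p/2$ each | $(\theta-z\pm M)^2$ |

At $\theta=\eta$, the probability-weighted derivatives of $A$ and $B$ cancel. By the choice of $z$, so do those of $C$, $D_+$ and $D_-$. Thus $\theta_0=\eta$.

At this point, the losses of $A$, $B$ and $C$ are $\eta^2$, $\kappa$ and $\kappa(1+\delta)^2$. For large $M$, the losses of $D_\pm$ exceed all three. The instances $C,D_+,D_-$ have total probability exactly $b$, so the optimal policy defers them. A tie at the threshold occurs only if $\kappa=1$ and $\eta=1+\delta$. In that case $f_A$ and $f_C$ are the same function, and the tie has no effect.

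The same ordering holds near $\eta$, so there $F=P(A)f_A+P(B)f_B$. Hence $\eta$ is a strict local minimizer of $F$, every iterate equals $\eta$, and
$$F(\eta)=(1-p)\big[(1-2\beta)\eta^2+\beta\kappa\big]=(1-p)\beta\kappa(1+\eta).$$

For every real $u$,
$$\min_\theta\big\{(1-2\beta)\theta^2+\beta\kappa(\theta-u)^2\big\}=\frac{\beta\kappa u^2}{1+\eta}.\tag{7}$$
Deferring $B,D_+,D_-$ instead therefore shows that
$$\mathrm{OPT}\le\frac{(1-p)\beta\kappa(1+\delta-\eta)^2}{1+\eta}=\Big(\frac{1+\delta-\eta}{1+\eta}\Big)^2F(\theta_0).$$
In cases 1 and 2, let $\beta\uparrow b$ and $\delta\downarrow0$, so that $\eta\uparrow\gamma\le1$. In case 3, choose $\beta>1/(\kappa+2)$, so that $\eta>1$, and put $\delta=\eta-1$. ∎

**Proof of Theorem 4.** *Part 1.* Take a perfect expert and two instances. Instance $A$ has probability $1-b_0$ and loss $(\theta-1)^2$. Instance $B$ has probability $b_0$ and loss $(\sqrt\kappa\,\theta+1)^2$. Deferring $B$ shows that $\mathrm{OPT}=0$. Since $b_0\sqrt\kappa=1-b_0$, we have $\theta_0=0$.

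Let $I=[-1/\sqrt\kappa,0]$ and suppose that $\theta_t\in I$. Then $f_B(\theta_t)\le1\le f_A(\theta_t)$, so $w_{t,B}\ge w_{t,A}$. It follows that
$$R_{w_t}'(0)=2(1-b_0)(w_{t,B}-w_{t,A})\ge0,\qquad R'_{w_t}(-1/\sqrt\kappa)\le0.$$
Thus $\theta_{t+1}\in I$, and all iterates stay in $I$. Every feasible policy leaves probability at least $1-b_0-b\ge1-2b$ of instance $A$ to the model. Since $f_A\ge1$ on $I$, the claim follows.

*Part 2.* Let $\phi_x=\sqrt{f_x+\varepsilon}$ and $\Phi=\mathbb E[\phi_x]$. The gradient of $R_{w_t}$ is $(2\kappa/\sqrt\varepsilon)$-Lipschitz, and at $\theta_t$ it equals $2\nabla\Phi(\theta_t)$. By concavity of the square root and (5),
$$\Phi(\theta_t)-\Phi(\theta_{t+1})\ge\tfrac12\big(R_{w_t}(\theta_t)-R^*_{w_t}\big)\ge\frac{\sqrt\varepsilon}{2\kappa}\|\nabla\Phi(\theta_t)\|^2.$$
The function $\Phi$ is nonnegative and coercive. So the iterates are bounded, and every limit point $\theta$ has $\nabla\Phi(\theta)=0$. Since $F$ is continuous, it suffices to bound $F$ at such a point.

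Let $r=\|\theta-\theta^*\|$, which we may assume positive. Put $e=(\theta-\theta^*)/r$ and $v_x=f_x(\theta^*)+\varepsilon$. By (5), $\langle\nabla\phi_x(\theta),e\rangle\ge-\sqrt\kappa$ for every $x$. If $v_x\le r^2$, strong convexity and the AM–GM inequality give
$$\langle\nabla\phi_x(\theta),e\rangle\ge\frac{\phi_x(\theta)^2+r^2-v_x}{2r\,\phi_x(\theta)}\ge\sqrt{1-v_x/r^2}\ge1-v_x/r^2.$$
Combining the two bounds, every $x$ satisfies $\langle\nabla\phi_x(\theta),e\rangle\ge1-(1+\sqrt\kappa)v_x/r^2$.

Use this last bound with weight $w_x^*$, and the bound $-\sqrt\kappa$ with weight $1-w^*_x$. Taking expectations,
$$0=\langle\nabla\Phi(\theta),e\rangle\ge(1+\sqrt\kappa)\Big(b_0-b-\frac{\mathrm{OPT}+\varepsilon}{r^2}\Big).$$
Hence $r^2\le(\mathrm{OPT}+\varepsilon)/(b_0-b)$. Finally, applying (5) to $L(\pi^*,\cdot)$ gives $\sqrt{F(\theta)}\le\sqrt{\mathrm{OPT}}+\sqrt\kappa\,r$. ∎

**Proof of Lemma 5.** The constraints imply that $0\le w_x\le1$ and $\bar\xi\in\mathcal K$. Thus $\bar\theta\in\mathcal B$, and $v=\bar s-\|\bar\theta\|^2$ is nonnegative. Let $\theta_x=u_x/w_x$ if $w_x>0$, and let $\theta_x=\bar\theta$ otherwise. In both cases $u_x=w_x\theta_x$.

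If $0<w_x<1$, the two cone constraints at $x$ give
$$\bar s=s_x+(\bar s-s_x)\ge\frac{\|u_x\|^2}{w_x}+\frac{\|\bar\theta-u_x\|^2}{1-w_x}=\|\bar\theta\|^2+\frac{w_x}{1-w_x}\|\theta_x-\bar\theta\|^2.$$
So $w_x\|\theta_x-\bar\theta\|^2\le(1-w_x)v$. This inequality is trivial if $w_x=0$. It also holds if $w_x=1$, because $\bar\xi-\xi_x\in\mathcal K$ then forces $u_x=\bar\theta$. Since $\mathbb E[1-w_x]=b$, we obtain
$$D:=\mathbb E\big[w_x\|\theta_x-\bar\theta\|^2\big]\le bv.\tag{8}$$

From $\mathbb E[w_x]=1-b$ and $\mathbb E[w_x\theta_x]=(1-b)\bar\theta$, we get $\mathbb E[w_x\|\theta_x\|^2]=(1-b)\|\bar\theta\|^2+D$. Let $U=\mathbb E[w_xf_x(\theta_x)]$. Using $\mathbb E[s_x]=(1-b)\bar s$ and then (8),
$$V(\xi)=U+(1-b)v-D\ge U+\frac{1-2b}{b}\,D=U+\frac{\kappa D}{\gamma}.$$

By (5), $\sqrt{f_x(\bar\theta)}\le\sqrt{f_x(\theta_x)}+\sqrt\kappa\,\|\theta_x-\bar\theta\|$. The Minkowski and Cauchy–Schwarz inequalities now yield
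$$\sqrt{R_w(\bar\theta)}\le\sqrt U+\sqrt{\kappa D}\le\sqrt{1+\gamma}\,\sqrt{U+\kappa D/\gamma}\le\sqrt{(1+\gamma)V(\xi)}.\qquad∎$$

**Proof of Theorem 6.** The function $R_w(\theta)-(1+\gamma)V(\xi)$ is continuous, convex in $\theta$ and concave in $\xi$. The sets $\mathcal B$ and $\Xi$ are compact and convex. Under these conditions, minimum and maximum can be exchanged (Sion, 1958). By Lemma 5,
$$\min_{\theta\in\mathcal B}\Psi(\theta)=\max_{\xi\in\Xi}\,\min_{\theta\in\mathcal B}\big\{R_w(\theta)-(1+\gamma)V(\xi)\big\}\le0.$$

Suppose that $\Psi(\hat\theta)\le\varepsilon/2$ for some $\varepsilon\ge0$. Given a feasible $\pi$, let $w=1-\pi$ and $\alpha=(1-b)/\mathbb E[w_x]\in(1/2,1]$. Applying (1) to the weights $\alpha w$ and the model $\theta_w$ gives
$$\alpha R_w(\hat\theta)\le(1+\gamma)\,\alpha R_w^*+\varepsilon/2.$$
Divide by $\alpha$ and add $\mathbb E[\pi_xc_x]\ge0$ to both sides. This proves (3) with additive error $\varepsilon$. For an exact minimizer, we may take $\varepsilon=0$.

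For the computation we use the ellipsoid method (Nemirovski and Yudin, 1983; Grötschel et al., 1988). Consider an $N$-dimensional convex body that contains a ball of radius $r_0$ and lies in a given ball of radius $r_1$. On it, the method minimizes a convex function with values in $[-M,M]$ to accuracy $\delta$, using $O(N^2\log(2+Mr_1/(r_0\delta)))$ separation and first-order queries. If only $\delta$-accurate values and $\delta$-subgradients are supplied, the accuracy is $O(\delta)$.

The cone $\mathcal K$ contains the ball of radius $1/8$ around $e=(1,0,1/2)$. Hence, within the hyperplane $\bar w=1$, the set $\Xi$ contains the ball of radius $b/24$ around the point $\xi_x\equiv(1-b)e$. Its constraints are explicit, and its diameter is polynomial in $n$ and $G$. By (5), the objective in (2) is bounded by a polynomial in $\kappa$, $\gamma$ and $G$. Its gradient at an interior point requires one value and one gradient of each $f_x$.

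We can therefore solve the inner problem at any $\theta\in\mathcal B$ to accuracy $\delta$ within the stated bound. Its solution gives $\Psi(\theta)$ to within $\delta$, together with the $\delta$-subgradient $\nabla R_w(\theta)$. A second run of the ellipsoid method, over $\mathcal B$ and with $\delta$ a small multiple of $\varepsilon$, finds a point with $\Psi\le\varepsilon/2$. ∎

**Proof of Proposition 7.** Take an instance $A$ with probability $1-2b$ and loss $\theta^2$. For each $s\in\{-1,1\}$, add an instance $B_s$ with probability $b$ and loss $\kappa(\theta-s)^2$. Expert $s$ has loss $0$ on $B_{-s}$ and loss $2\kappa$ elsewhere. Write $F_s$ and $\mathrm{OPT}_s$ for the corresponding quantities.

Deferring $B_{-s}$ and using (7) gives $\mathrm{OPT}_s\le b\kappa/(1+\gamma)$. Also $\mathrm{OPT}_s>0$, because no model fits both $A$ and $B_s$ and the expert errs on both.

The contribution of $B_s$ alone shows that $F_s(\theta)\ge b\kappa\min\{(\theta-s)^2,2\}$. Since $(\theta-1)^2+(\theta+1)^2\ge2$, every $\theta$ satisfies $F_1(\theta)+F_{-1}(\theta)\ge2b\kappa$. Taking expectations, some $s$ has $\mathbb E_\theta[F_s(\theta)]\ge b\kappa\ge(1+\gamma)\,\mathrm{OPT}_s$. ∎

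**Proof of Proposition 8.** Let $C_0$ be the ball of radius $\sqrt d/4$ around the origin. For $\sigma\in\{-1,1\}^d$, let $C_\sigma$ be the convex hull of $C_0\cup\{\sigma\}$. Take a perfect expert and the following instances:

- $A$, with probability $1-2b$ and loss $\|\theta\|^2+(\kappa-1)\operatorname{dist}(\theta,C_\sigma)^2$;
- $(i,s)$ for $i\le d$ and $s=\pm1$, each with probability $b/d$ and loss $\|\theta\|^2+(\kappa-1)(\theta_i-s)^2$.

The squared distance to a closed convex set is convex and has a $2$-Lipschitz gradient, so these losses meet our assumptions. Taking $\theta=\sigma$ and deferring every $(i,-\sigma_i)$ gives $\mathrm{OPT}\le d$. Also $\mathrm{OPT}>0$, because the instances $(i,s)$ have positive losses and cannot all be deferred.

Say that $\theta$ *misses* $\sigma$ if $\langle\theta,\sigma\rangle\le\|\theta\|\sqrt d/4$. Such a point has the same projection onto $C_\sigma$ as onto $C_0$. This is clear if $\theta\in C_0$. Otherwise, its projection $q$ onto $C_0$ satisfies $\langle\theta-q,\sigma-q\rangle\le0$, so $q$ is also its projection onto $C_\sigma$. A pass at $\theta$ therefore returns the same answer as in the reference problem that uses $C_0$ in place of $C_\sigma$.

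Run the method on the reference problem, and draw $\sigma$ uniformly and independently. By Hoeffding's inequality, all its queries and its output miss $\sigma$ with probability at least $1-(Q+1)e^{-d/32}\ge1/2$. On that event, the run on the true problem is identical. So for some fixed $\sigma$, the output misses $\sigma$ with probability at least $1/2$.

Let $\theta$ miss $\sigma$, and let $w\in\mathcal W$. These weights keep probability at least $1-3b\ge1/4$ of $A$, and total probability at least $b$ of the instances $(i,s)$. If $\|\theta\|>\sqrt d/2$, instance $A$ alone gives
$$R_w(\theta)\ge(\kappa-1)d/64\ge(\kappa-1)b/12.$$
If $\|\theta\|\le\sqrt d/2$, the triangle inequality gives
$$\Big(\sum_{i,s}\tfrac bd\,w_{i,s}(\theta_i-s)^2\Big)^{1/2}\ge\sqrt b-\sqrt{2b/d}\;\|\theta\|\ge\sqrt b\,\big(1-2^{-1/2}\big)\ge\sqrt{b/12}.$$
In both cases $F(\theta)\ge(\kappa-1)b/12\ge\gamma/48$, where the last step uses $\kappa\ge2$ and $b\le1/4$. Together with $\mathrm{OPT}\le d$, this proves the claim. ∎

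**Proof of Proposition 9.** Let $\mathcal W_0$ be the compact set of weights in $\mathcal W$ with mean exactly $1-b$, and let
$$\tau=\frac{(k+1)(1-b)-1}{(k+1)^2}>0.$$
Choose $w^1,w^2,\dots\in\mathcal W_0$ greedily. At step $j$, minimize $R_w^*$ among the weights with $\mathbb E[\min(w_x,w^i_x)]\le\tau$ for all $i<j$, and stop if there are none.

At most $k$ weights are chosen. Indeed, we have pointwise
$$\sum_jw^j-\sum_{i<j}\min(w^i,w^j)\le\max_jw^j\le1.$$
With $k+1$ weights, taking expectations would give $(k+1)(1-b)-\binom{k+1}2\tau\le1$, which contradicts the choice of $\tau$.

Given $w\in\mathcal W_0$, let $j$ be the first index with $\mathbb E[\min(w_x,w^j_x)]>\tau$. Then $w$ was a candidate at step $j$, so $R^*_{w^j}\le R^*_w$. Lemma 1 with $\mu=\tau$ and $K=\kappa$ gives
$$R_w(\theta_{w^j})\le(1+4\kappa/\tau)R^*_w.$$
This inequality is unchanged when $w$ is rescaled, so it covers all of $\mathcal W$. Taking $w=w^*$ and adding the expert's loss proves the first claim.

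For the second claim, take $k$ equally likely instances with losses $(\theta-j)^2$, for $j=1,\dots,k$. Any list of $k-1$ models omits one of the values $j$. Let the expert have loss $1$ on that instance and loss $0$ elsewhere. Since $1-1/k\le b$, we have $\mathrm{OPT}=0$, while every listed model has $F>0$. ∎
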